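\documentclass[12pt, letterpaper]{article}

\usepackage{amsfonts}
\usepackage[centertags]{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{definition}[thm]{Definition}

\title{A Counting Proof that Piecewise M-Stationarity Characterizes
B-Stationarity for Mathematical Programs with Complementarity Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This note gives a short proof that B-stationarity and piecewise
M-stationarity are equivalent under MPCC-GCQ, as stated by Wang and
Biegler. The simplest earlier proof known to us is Harder's, which
rests on the Poincar\'e--Miranda theorem, an equivalent of Brouwer's
fixed point theorem. Ours needs no fixed point theorem. First, Farkas'
lemma supplies a multiplier for every branch. Then, a suitable convex
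combination of these multipliers is found by counting the ends of
finitely many line segments and one ray.
\end{abstract}

\noindent
{\bf Keywords:} MPCCs; B-stationarity; Piecewise M-stationarity;
Guignard constraint qualification; Complementary pivoting

\section{Introduction}

A mathematical program with complementarity constraints (MPCC) is a
problem
\begin{equation} \label{mpcc}
\begin{aligned}
\min \quad &f(z) \\
{\rm s.t.} \quad &g(z) \leq 0, \quad h(z) = 0,\\
&0 \leq G(z) \perp H(z) \geq 0,
\end{aligned}
\end{equation}
with differentiable data
$(f,g,h,G,H): \mathbb{R}^n \to \mathbb{R}^{1+n_g+n_h+m+m}$.
Throughout, $\bar z$ is a feasible point, and
\begin{equation*}
\begin{aligned}
I_g &= \{i \,|\, g_i(\bar z) = 0\}, &
\alpha &= \{i \,|\, G_i(\bar z) = 0 < H_i(\bar z)\},\\
\beta &= \{i \,|\, G_i(\bar z) = 0 = H_i(\bar z)\}, &
\gamma &= \{i \,|\, G_i(\bar z) > 0 = H_i(\bar z)\}.
\end{aligned}
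\end{equation*}
Let $\Lambda$ be the set of multipliers
$\lambda = (\lambda^g,\lambda^h,\lambda^G,\lambda^H)$ with
$\lambda^g \geq 0$ and
\begin{equation*}
\begin{aligned}
0 = \nabla f(\bar z)
&+ \sum_{i \in I_g} \lambda_i^g \nabla g_i(\bar z)
 + \sum_{i=1}^{n_h} \lambda_i^h \nabla h_i(\bar z) \\
&- \sum_{i \in \alpha \cup \beta} \lambda_i^G \nabla G_i(\bar z)
 - \sum_{i \in \gamma \cup \beta} \lambda_i^H \nabla H_i(\bar z),
\end{aligned}
\end{equation*}
where components absent from the sums are zero. The set $\Lambda$ is
convex. We call $\lambda \in \Lambda$
\begin{itemize}
\item a C-multiplier, if $\lambda_i^G \lambda_i^H \geq 0$ for each
$i \in \beta$;
\item an M-multiplier, if for each $i \in \beta$ we have
$\lambda_i^G, \lambda_i^H \geq 0$ or $\lambda_i^G \lambda_i^H = 0$.
\end{itemize}
M-stationarity of $\bar z$ means that an M-multiplier exists.

\subsection{First-Order Conditions and the Constraint Qualification}

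The tangent cone $\mathcal T(\bar z)$ consists of the limits of
$(z^k - \bar z)/\tau_k$ with $z^k$ feasible and $\tau_k \downarrow 0$.
Write $K^* = \{w \,|\, w^T d \geq 0, \ \forall d \in K\}$ for the dual
of a cone $K$. The point $\bar z$ is \emph{B-stationary} if
$\nabla f(\bar z) \in \mathcal T(\bar z)^*$.

Let $\mathcal P(\beta)$ be the set of ordered partitions
$(\beta_1,\beta_2)$ of $\beta$, with empty parts allowed. Each
partition selects a \emph{branch} of (\ref{mpcc}), whose linearized
cone is
\begin{equation*}
\begin{aligned}
\mathcal T^{\rm lin}_{(\beta_1,\beta_2)}(\bar z) = \{ d \,|\,
&\nabla g_i(\bar z)^T d \leq 0 \ \ (i \in I_g),
&&\nabla h(\bar z)^T d = 0,\\
&\nabla G_i(\bar z)^T d = 0 \ \ (i \in \alpha \cup \beta_1),
&&\nabla H_i(\bar z)^T d \geq 0 \ \ (i \in \beta_1),\\
&\nabla H_i(\bar z)^T d = 0 \ \ (i \in \gamma \cup \beta_2),
&&\nabla G_i(\bar z)^T d \geq 0 \ \ (i \in \beta_2) \}.
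\end{aligned}
\end{equation*}
The union of these cones is the MPCC-linearized cone
$\mathcal T^{\rm lin}_{\rm MPCC}(\bar z)$. The Guignard constraint
qualification \emph{MPCC-GCQ} is the equality
$\mathcal T(\bar z)^* = \mathcal T^{\rm lin}_{\rm MPCC}(\bar z)^*$.

The only result we quote in the proof is Farkas' lemma: the dual of
the cone defined by finitely many conditions $c_j^T d \geq 0$ or
$c_j^T d = 0$ consists of the sums $\sum_j \eta_j c_j$ in which
$\eta_j \geq 0$ for the inequalities. Applied to a branch, it reads
\begin{equation} \label{farkas}
\nabla f(\bar z) \in \mathcal T^{\rm lin}_{(\beta_1,\beta_2)}(\bar z)^*
\quad \Longleftrightarrow \quad
\exists \lambda \in \Lambda: \ \lambda^H_{\beta_1} \geq 0, \
\lambda^G_{\beta_2} \geq 0.
\end{equation}
Such a $\lambda$ is a \emph{KKT multiplier} of the branch.

\subsection{Multipliers at Biactive Constraints}

Flegel and Kanzow obtained KKT multipliers for the branches under an
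Abadie-type condition \cite[Theorem 3.4]{fk05}, and proved
M-stationarity of local minimizers under MPCC-GCQ by means of limiting
normal cones \cite{fk06}. Gfrerer characterized B-stationarity of
disjunctive programs by extended M-stationarity \cite{gfrerer}.
Multipliers from several branches were combined by Benko and Gfrerer
\cite{bg}. Harder, settling a conjecture of Schinabeck, showed by a
minimum-norm argument that some convex combination of branch
multipliers is an M-multiplier \cite[Lemma 3.2]{harder1}. That argument
does not make the result a KKT multiplier of a prescribed branch.

Wang and Biegler \cite{wb} called a point piecewise M-stationary when
every branch has a KKT multiplier that is also an M-multiplier, and
stated that this is equivalent to B-stationarity under MPCC-GCQ
(Theorems 2.3 and 2.4 and Corollary 2.5 therein). Their proof of
necessity identifies two multipliers whose existence is established
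separately. Section \ref{eg:gap} shows that this step needs a further
argument.

The closest earlier work is a second paper of Harder \cite{harder2}. It
introduces conditions between strong and M-stationarity, among them, in
other notation, the branchwise condition (\ref{pm}) below. It derives
them from the branch multipliers by the Poincar\'e--Miranda theorem.
To our knowledge this is the first and the simplest complete proof of
necessity, and we claim only a new proof of that result.

\subsection{Outline}

In Section \ref{sec:pm}, we recall the definition, locate the
difficulty with two examples, and prove the equivalence. The whole
proof is in Section \ref{sec:proof} and is independent of the examples.
In Section \ref{sec:ba}, we explain why the convergence claim of
\cite{wb} is left aside.

\section{Piecewise M-Stationarity} \label{sec:pm}

\subsection{Definition}

\begin{definition}[{\cite[Definition 2.1]{wb}}]
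The point $\bar z$ is piecewise M-stationary if, for every
$(\beta_1,\beta_2) \in \mathcal P(\beta)$, some $\lambda \in \Lambda$
satisfies
\begin{equation} \label{pm}
\begin{aligned}
&\lambda_i^G, \lambda_i^H \geq 0 \quad \text{or} \quad
\lambda_i^G < 0 = \lambda_i^H, &&\forall i \in \beta_1,\\
&\lambda_i^G, \lambda_i^H \geq 0 \quad \text{or} \quad
\lambda_i^H < 0 = \lambda_i^G, &&\forall i \in \beta_2.
\end{aligned}
\end{equation}
\end{definition}

For a fixed partition, put
\begin{equation} \label{ab}
(a_i(\lambda), b_i(\lambda)) =
\begin{cases}
(\lambda_i^H, \lambda_i^G), & i \in \beta_1,\\
(\lambda_i^G, \lambda_i^H), & i \in \beta_2.
\end{cases}
\end{equation}
Then (\ref{pm}) is the same as
\begin{equation} \label{pm-ab}
a(\lambda) \geq 0, \qquad
b_i(\lambda) \geq 0 \ \text{ whenever } a_i(\lambda) > 0.
\end{equation}

\subsection{Illustrative Examples}

In both examples $z = (x,y)$, $G(z) = x$, $H(z) = y$ and $\bar z = 0$,
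and we look at the branch $(\beta_1,\beta_2) = (\emptyset,\beta)$.

\subsubsection{Incompatible multipliers} \label{eg:gap}

This example shows that a branch multiplier and a C-multiplier cannot
simply be identified. Take $x,y \in \mathbb R^2$ and
\begin{equation*}
\min \ x_1 - y_1 \quad {\rm s.t.} \quad
y_1 - x_1 - x_2 = 0, \quad 0 \leq x \perp y \geq 0.
\end{equation*}
The multipliers are $\lambda^h = \mu \in \mathbb R$,
$\lambda^G = (1-\mu,-\mu)$ and $\lambda^H = (\mu-1,0)$. The KKT
multipliers of the branch are those with $\mu \leq 0$, while the only
C-multiplier has $\mu = 1$. Both kinds exist, but no multiplier is of
both kinds. Here $\bar z$ is not B-stationary. Thus a proof of
(\ref{pm}) for one branch has to use the other branches as well.

\subsubsection{Equilibrium of a game} \label{eg:game}

This example shows how much the equivalence contains. Let $M$ be an
$m \times m$ matrix with positive entries, let $e = (1,\dots,1)^T$, and
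take
\begin{equation*}
\min \ -e^T x \quad {\rm s.t.} \quad
M^T x - y \leq 0, \quad 0 \leq x \perp y \geq 0.
\end{equation*}
A feasible $x \neq 0$ would force $y > 0$, which is impossible. So the
feasible set is $\{0\} \times \mathbb R^m_+$, and it equals both
$\mathcal T(\bar z)$ and $\mathcal T^{\rm lin}_{\rm MPCC}(\bar z)$.
Hence MPCC-GCQ and B-stationarity hold. The multipliers are
$\lambda^g = u \geq 0$, $\lambda^G = Mu - e$ and $\lambda^H = -u$.
The choice $u = 0$ gives M-stationarity, but (\ref{pm}) demands
\begin{equation*}
0 \leq u \perp Mu - e \geq 0.
\end{equation*}
Then $u/e^T u$ is a symmetric Nash equilibrium of the symmetric
two-player game with cost matrix $M$. Any proof of the equivalence
therefore proves that such equilibria exist, a fact from which
Kakutani's fixed point theorem can be derived \cite{mt}. In our proof,
this part of the work is done by a parity count.

\subsection{Equivalence to B-stationarity} \label{sec:proof}

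\subsubsection{A complementary convex combination}

\begin{lem} \label{lem:count}
For every $R \subseteq \{1,\dots,q\}$, let $a^R \in \mathbb R^q$
satisfy $a_i^R \geq 0$ for all $i \in R$. Then there is a convex
combination $a = \sum_R p_R a^R$ such that
\begin{equation} \label{comp}
a \geq 0, \qquad p_R \, a_i = 0 \ \text{ whenever } i \in R.
\end{equation}
\end{lem}

\begin{proof}
The case $q = 0$ is trivial. For $q \geq 1$, let $e_1,\dots,e_q$ be the
unit vectors and $e$ their sum.

\emph{General position.}
We may assume that any $q$ of the vectors $e_1,\dots,e_q$, $e$ and
$a^R$ ($R \subseteq \{1,\dots,q\}$) are linearly independent. Indeed,
this holds for $e_1,\dots,e_q,e$, and a small nonnegative perturbation
of each $a^R$ in turn moves it off the finitely many subspaces spanned
by fewer than $q$ earlier vectors. Since the weights lie in a compact
simplex, (\ref{comp}) passes to the limit as the perturbations vanish.

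\emph{The systems.}
For each list $\sigma = (i_1,\dots,i_k)$ of distinct indices,
$0 \leq k \leq q$, put $R_0 = \emptyset$ and $R_j = \{i_1,\dots,i_j\}$.
Let $L_\sigma$ be the set of nonnegative solutions $(x,y,t)$ of
\begin{equation} \label{sys}
a^{\emptyset} + \sum_{j=1}^k x_j a^{R_j} + t e
= \sum_{i \notin R_k} y_i e_i.
\end{equation}
If such a solution has $t = 0$, dividing by $1 + \sum_j x_j$ gives a
convex combination of $a^{R_0},\dots,a^{R_k}$ that is nonnegative and
vanishes on $R_k$. This proves (\ref{comp}), because every $R_j$ lies
in $R_k$. Suppose, then, that $t > 0$ on every $L_\sigma$.

\emph{The number of ends is odd.}
System (\ref{sys}) has $q$ equations and $q+1$ unknowns. By general
position its solutions form a line, on which no unknown is constant and
no two unknowns vanish together. (Either event would make $q$ of our
vectors dependent.) So $L_\sigma$ is empty, a ray, or a segment with
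two distinct ends, and its ends are exactly its points at which an
unknown vanishes. For the empty list, (\ref{sys}) reads
$y = a^{\emptyset} + te$, so $L_\sigma$ is a ray. For any other list,
$i_1$ belongs to $R_1,\dots,R_k$, so row $i_1$ of (\ref{sys}) gives
$t \leq -a^{\emptyset}_{i_1}$ on $L_\sigma$. As $t$ parametrizes the
line, $L_\sigma$ is bounded. Thus the total number of ends, summed over
all lists, is odd.

\emph{The number of ends is even.}
At an end of $L_\sigma$ exactly one unknown vanishes, and it is not
$t$. Change the list as follows, keeping the values of the other
unknowns:
\begin{itemize}
\item if $x_j = 0$ with $j < k$, swap $i_j$ and $i_{j+1}$, which
changes only $R_j$, and keep $x_j = 0$;
\item if $x_k = 0$, delete $i_k$ and set $y_{i_k} = 0$;
\item if $y_i = 0$, append $i$ and set $x_{k+1} = 0$.
\end{itemize}
Each move replaces a zero term of (\ref{sys}) by another zero term, and
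so yields an end belonging to a different list. The first move is its
own inverse, and the other two are inverse to each other. Hence the
ends fall into pairs, a contradiction.
\end{proof}

\subsubsection{B-stationarity implies piecewise M-stationarity}

\begin{thm} \label{thm:nec}
If $\bar z$ is B-stationary and satisfies MPCC-GCQ, then it is
piecewise M-stationary.
\end{thm}

\begin{proof}
The hypotheses give
$\nabla f(\bar z) \in \mathcal T^{\rm lin}_{\rm MPCC}(\bar z)^*$, so
every branch has a KKT multiplier by (\ref{farkas}). Fix
$(\beta_1,\beta_2) \in \mathcal P(\beta)$ and use the notation
(\ref{ab}). For $R \subseteq \beta$, move every index outside $R$ to
the opposite part of the partition, and let $\lambda^R \in \Lambda$ be
a KKT multiplier of the resulting branch. Then
\begin{equation*}
a_i(\lambda^R) \geq 0 \quad (i \in R), \qquad
b_i(\lambda^R) \geq 0 \quad (i \in \beta \setminus R).
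\end{equation*}
Apply Lemma \ref{lem:count} to the vectors $a(\lambda^R)$, and put
$\lambda = \sum_R p_R \lambda^R \in \Lambda$. By (\ref{comp}),
$a(\lambda) \geq 0$. If $a_i(\lambda) > 0$, then only sets $R$ with
$i \notin R$ carry weight, so $b_i(\lambda) \geq 0$. This is
(\ref{pm-ab}).
\end{proof}

\subsubsection{Piecewise M-stationarity implies B-stationarity}

This direction is routine and needs no constraint qualification. The
argument is that of \cite[Theorem 2.4]{wb}.

\begin{thm} \label{thm:suf}
If $\bar z$ is piecewise M-stationary, then it is B-stationary.
\end{thm}

\begin{proof}
Let $d = \lim (z^k - \bar z)/\tau_k \in \mathcal T(\bar z)$. By
continuity and the finiteness of $\mathcal P(\beta)$, there are a
subsequence and a partition for which $G_i(z^k) = 0$ on
$\alpha \cup \beta_1$ and $H_i(z^k) = 0$ on $\gamma \cup \beta_2$.
Difference quotients of the constraints give
$d \in \mathcal T^{\rm lin}_{(\beta_1,\beta_2)}(\bar z)$. A multiplier
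satisfying (\ref{pm}) is a KKT multiplier of this branch, so
$\nabla f(\bar z)^T d \geq 0$ by (\ref{farkas}).
\end{proof}

\subsubsection{Equivalence}

Theorems \ref{thm:nec} and \ref{thm:suf} together give the main result.

\begin{cor}
At a feasible point of (\ref{mpcc}) that satisfies MPCC-GCQ,
B-stationarity and piecewise M-stationarity are equivalent.
\end{cor}

\subsection{Distinction from the Poincar\'e--Miranda Proof}

The plan of taking a convex combination of branch multipliers is that
of \cite{harder1,harder2}. The difference lies in how the weights are
found. In \cite{harder2} they come from a zero of a nonlinear map on a
cube, which the Poincar\'e--Miranda theorem provides. That deduction is
also short, but the difficulty then sits in the quoted theorem. Its
combinatorial proof \cite{kulpa} takes arbitrarily fine triangulations
of the cube, a labeling, a parity count by induction on the dimension,
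and a passage to the limit. Lemma \ref{lem:count} replaces both the map
and the theorem by one count on linear systems. It uses only the given
$2^q$ vectors, with no refinement and no induction.

The counting technique is classical. Pairing ends goes back to Lemke
and Howson \cite{lh}, and the variable $t$ with its single ray to Lemke
\cite{lemke}. The chains $R_0 \subset \dots \subset R_k$ are simplices
of the Freudenthal--Kuhn triangulation of the cube \cite{kuhn}, and the
three moves are those of variable dimension methods, introduced by van
der Laan and Talman \cite{lt}. Our contribution is to observe that this
count applies directly to the branch multipliers, once they are indexed
by subsets as in the proof of Theorem \ref{thm:nec}.

\section{A Remark on the Bounding Method} \label{sec:ba}

Theorem 4.2 of \cite{wb} asserts that limits of KKT points generated by
the Bounding Algorithm are B-stationary if the reduced Hessians are
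bounded below. We have not tried to reprove it, because it fails as
stated. In the notation of that paper, minimize $f = -z_1 - z_2^2$
subject to $0 \leq z_1 \perp z_2 \geq 0$. For $s > 0$, $p = 0$ and
$\epsilon^2 = 8s^3$, the point $z = (2s^2,s)$ satisfies
$\Phi^\epsilon(z) = 0$ and
\begin{equation*}
\nabla f(z) = (-1,-2s)^T = -(1+2s) \nabla \Phi^\epsilon(z).
\end{equation*}
It is thus a KKT point of BA($\epsilon$) with a negative multiplier,
and the algorithm keeps $p = 0$. The second derivatives of
$\Phi^\epsilon$ at $z$ equal $\pm 4/(1+2s)^3$, so the whole Hessian of
the Lagrangian stays bounded as $s \to 0$. Yet $(1,0)$ is a feasible
descent direction at the limit $\bar z = 0$. This has no bearing on the
equivalence proved above.

\end{document}
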